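# ON THE CRITICAL SAMPLE SIZE OF THE GAUSSIAN CROSS-ENTROPY METHOD WITH A SOFT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hu and Hu (2009) analyze a Monte-Carlo Cross-Entropy (CE) method that uses a soft selection threshold and draws on the order of $k^\beta$ samples, $\beta>1$, at iteration $k$. We determine how far this requirement can be lowered when the sampling distributions are normal and must converge to a nondegenerate maximizer of a bounded, locally smooth objective. For gains of order $k^{-\alpha}$, $0\le\alpha<1$, and sample sizes that grow faster than $\ln\ln k$, the critical sample size has order $k\ln\ln k$. Below one constant multiple of this size, convergence to the maximizer has probability zero. Above another, it has positive probability. Under the same conditions, no sample size gives probability one, and on convergent runs the trace of the covariance matrix is $k^{-(1-\alpha)+o(1)}$. The critical size follows from a series test that also covers irregular deterministic schedules.

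## 1 INTRODUCTION

Suppose that a bounded function $H:\Re^n\to\Re$ can be evaluated pointwise, and that we wish to find

$$x^*\in\arg\max_{x\in\Re^n}H(x).\tag{1}$$

The CE method (Rubinstein and Kroese 2004) repeatedly samples from a parametric distribution and refits that distribution to the best sampled points. A run is successful if its distributions converge to the point mass at $x^*$.

Hu and Hu (2009) cast a version of CE as a stochastic approximation scheme. Their version mixes the selected sample with the unselected one, using a gain $\alpha_k$, and replaces the selection indicator by a ramp of fixed width $\varepsilon$. They obtain convergence and asymptotic normality under a stability assumption on the mean ODE, with sample sizes $N_k$ of order $k^\beta$, $\beta>1$. Hu, Hu, and Chang (2012) develop this framework further. These analyses give sufficient growth conditions. They leave open whether superlinear growth is needed to reach an optimum.

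Other convergence results for CE concern discrete spaces (Costa et al. 2007) or hard thresholds with exact expectations. In the latter setting, Akimoto and Ollivier (2013) prove quantile improvement, and Ollivier et al. (2017) identify a critical gain for premature convergence on linear functions. Kimura and Akimoto (2026) prove convergence on convex quadratics for subcritical gains, under a conditioning assumption. Beyer (2014) shows that natural gradient ascent on the expected objective converges only sublinearly. Loss of diversity through sampling noise is well known for estimation-of-distribution algorithms (Shapiro 2005). For models refitted to their own samples without selection, superlinear sample sizes prevent collapse (Shumailov et al. 2023; Xu et al. 2025). We know of no matching necessary and sufficient sample sizes for the soft-threshold method.

We give such conditions for normal distributions in any fixed dimension. We assume that $H$ is $C^3$ near a nondegenerate maximizer, that the weight function is locally smooth, and that the schedules are deterministic and satisfy the mild growth condition C3 below. For the algorithm of Hu and Hu, put $t_k=1+\sum_{j<k}\alpha_j$, and let $\sigma_i^2$ be the sum of $1/N_k$ over the iterations with $2^i\le t_k<2^{i+1}$. Success is governed by the series

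$$\sum_i\exp(-a/\sigma_i^2).\tag{2}$$

If it diverges for a certain constant $a$, the probability of success is zero (Theorem 1). If it converges for a second constant, the probability is positive (Theorem 2). For gains of order $k^{-\alpha}$, $0\le\alpha<1$, the boundary is $N_k\asymp k\ln\ln k$. Thus $\beta=1$ fails, however large the constant in front of $k$. We also show that success is never certain (Proposition 4.3) and determine its rate (Theorem 3).

The informal reason lies in the ramp. Once the sampled values of $H$ differ by less than $\varepsilon$, selection acts through a convex loss, which penalizes variance. A mean that is many standard deviations from $x^*$ is then likely to stall. Each doubling of $t_k$ gives the sampling noise another chance to push it that far. Series of the form (2) appear in Prokhorov's (1959) criterion for the strong law of large numbers, and similar ones appear in stochastic approximation (Benaïm 1999).

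Section 2 defines the algorithm and expands one iteration near $x^*$. Section 3 proves the lower bound, and Section 4 proves the matching sufficient condition. Section 5 treats the convergence rate. Section 6 specializes the results to standard schedules, and Section 7 concludes.

## 2 THE GAUSSIAN CE METHOD AND ITS SMALL-SCALE ITERATION

Let $\Gamma(x)=(x,xx^T)$. We identify $\mathcal N(\mu,\Sigma)$ with its moment vector $\eta=E[\Gamma(X)]$ and call $(\mu,\Sigma)$ the *state*. The soft threshold is

$$I(y,\gamma)=1-\min\{1,(\gamma-y)_+/\varepsilon\}.$$

**Algorithm 1: Monte-Carlo CE with Normal Distributions**

1. *Choose $\mu_0$ and $\Sigma_0\succ0$, and set $k=0$.*
2. *Draw $X_1,\dots,X_{N_k}$ independently from $\mathcal N(\mu_k,\Sigma_k)$.*
3. *Let $\widehat\gamma_k$ be the $\lceil(1-\rho)N_k\rceil$th smallest of the values $H(X_i)$, and put $W_i=S(H(X_i))\,I(H(X_i),\widehat\gamma_k)$.*
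4. *Set*
$$\eta_{k+1}=\alpha_k\frac{\sum_iW_i\Gamma(X_i)}{\sum_iW_i}+(1-\alpha_k)\Big[\frac{\lambda_k}{N_k}\sum_i\Gamma(X_i)+(1-\lambda_k)\eta_k\Big].\tag{3}$$
5. *Increase $k$ by one and return to Step 2.*

With $\lambda_k\equiv1$, this is Algorithm 2 of Hu and Hu (2009), in the form of their equation (5). With $\lambda_k\equiv0$, it is the update in their numerical section. The interpolation follows Hu, Hu, and Chang (2012). Define

$$t_k=1+\sum_{j<k}\alpha_j,\qquad \kappa_k=\alpha_k+(1-\alpha_k)\lambda_k,\qquad v_k=\frac{\kappa_k^2}{N_k},$$

$$\mathcal B_i=\{k:2^i\le t_k<2^{i+1}\},\qquad \sigma_i^2=\sum_{k\in\mathcal B_i}v_k.$$

The following conditions are in force throughout.

**Assumptions:**

**C1.** *$H$ is bounded and Borel. It is $C^3$ near $x^*$, with $\nabla H(x^*)=0$ and $A:=-\nabla^2H(x^*)\succ0$.*

**C2.** *The parameters $\rho\in(0,1)$ and $\varepsilon>0$ are fixed. The function $S$ is positive, non-decreasing, and $C^2$ near $H(x^*)$.*

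**C3.** *The sequences $\alpha_k\in(0,1)$, $\lambda_k\in[0,1]$, and $N_k\ge n+1$ are deterministic. They satisfy $\sum_k\alpha_k=\infty$, $N_k\to\infty$, and $\kappa_k\ln\ln t_k/N_k\to0$.*

Condition C1 also allows $x^*$ to be a local maximizer. The last two requirements in C3 hold whenever $N_k/\ln\ln k\to\infty$. Under C3, every $\Sigma_k$ is positive definite w.p.1, and

$$\max_{k\in\mathcal B_i}\kappa_k/N_k=o(1/\ln i).\tag{4}$$

We study the event

$$\mathscr C=\{\mu_k\to x^*\text{ and }\Sigma_k\to0\}.$$

Below, $c$ and $C$ are positive constants that depend only on $H,x^*,S,\rho,\varepsilon$ and may change from line to line. How large $k$ or $i$ must be may depend on the schedules. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm given the current state, and $\mathbb I$ for the identity matrix. The samples drawn before iteration $k$ generate $\mathscr F_k$.

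The algorithm commutes with affine changes of variables, so in all proofs we take $x^*=0$ and $A=\mathbb I$. Cutting off the Taylor remainder of $H$ gives a $C^3$ function $F$ on $\Re^n$ that equals $H(0)-H$ on a ball $|x|\le2r_0\le1$, has bounded third derivatives, and satisfies $\frac12\mathbb I\preceq\nabla^2F\preceq2\mathbb I$. In particular,

$$|x|^2/4\le F(x)\le|x|^2,\qquad|\nabla F(x)|\le2|x|.$$

For a state $(\mu,\Sigma)$, put

$$s=\operatorname{tr}\Sigma,\quad b=\Sigma^{1/2}\nabla F(\mu),\quad M=\Sigma^{1/2}\nabla^2F(\mu)\Sigma^{1/2},\quad D=(|b|^2+s^2)^{1/2}.$$

For $r\le r_0$, with $r_0$ decreased if necessary, let $\mathcal R_r$ be the set of states with $|\mu|^2+s\le r^2$. On this set,

$$\Sigma/2\preceq M\preceq2\Sigma,\qquad s\le D\le2|\mu|\sqrt s+s\le2r^2.$$

We next describe the direction of selection. Let $Z\sim\mathcal N(0,\mathbb I)$ and $\nu=S'(H(x^*))/S(H(x^*))\ge0$. For $(b,M)\ne0$ with $M\succeq0$, let $q(z)=b^Tz+\frac12z^TMz$, let $y$ be the $\rho$-quantile of $q(Z)$, and define

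$$\psi(w)=\nu w+(w-y)_+/\varepsilon,\qquad \zeta(z)=(z,\,zz^T-\mathbb I),\qquad (g,G)=E[\psi(q(Z))\,\zeta(Z)].$$

**Lemma 2.1.** *The map $(b,M)\mapsto(g,G)$ is continuous and positively homogeneous of degree one. For every state,*

$$G\succeq cM,\qquad b^TGb\ge cD^3-CD^2s.$$

*Proof.* The law of $q(Z)$ has no atoms and its support is an interval. Hence $y$ is unique and continuous in $(b,M)$, which gives continuity. Homogeneity is immediate.

For a smooth convex approximation of $\psi$, Gaussian integration by parts gives

$$G=E[\psi''(q)\nabla q\nabla q^T+\psi'(q)M]\succeq E[\psi'(q)]M.$$

In the limit, $E[\psi'(q)]=\nu+(1-\rho)/\varepsilon$. This proves the first inequality.

For the second, use homogeneity to reduce to the compact set on which $|b|^2+s^2=1$, $M\succeq0$, and $s/2\le\operatorname{tr}M\le2s$. There $b^TGb$ is continuous and nonnegative. When $s=0$, it equals $\varphi(z_\rho)/\varepsilon>0$, where $\varphi$ is the standard normal density and $z_\rho$ its $\rho$-quantile. It is therefore at least $c-Cs$ on the whole set. □

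Consider one iteration. We drop the index $k$, mark the new state by $+$, and denote sample averages by a bar. With $Z_i=\Sigma^{-1/2}(X_i-\mu)$, equation (3) becomes

$$\mu_+=\mu+\Sigma^{1/2}m,\qquad\Sigma_+=\Sigma^{1/2}(\mathbb I+U-mm^T)\Sigma^{1/2},\tag{5}$$

where

$$(m,U)=\kappa\bar\zeta+\alpha\Delta,\qquad\Delta=\sum_i\Big(\frac{W_i}{\sum_jW_j}-\frac1N\Big)\zeta(Z_i).\tag{6}$$

The symbol $\omega$ denotes any bound that tends to zero as $r\to0$ and $N\to\infty$, uniformly over the states in $\mathcal R_r$.

**Lemma 2.2.** *For every state in $\mathcal R_r$:*

*(a) $|\Delta|\le CD\,N^{-1}\sum_i(1+|Z_i|^5)$ for every sample;*

*(b) $\|\Delta+(g,G)\|_2\le\omega D$.*

*Proof.* Put $Y_i=(H(\mu)-H(X_i))/D$. Since $H$ is bounded, the cubic bound on its Taylor remainder at $\mu$ holds on all of $\Re^n$. Thus

$$|Y_i-q(Z_i)/D|\le Cs^{3/2}|Z_i|^3/D\le Cr|Z_i|^3,\qquad|Y_i|\le C(1+|Z_i|^3).$$

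Let $\widehat y=(H(\mu)-\widehat\gamma)/D$. At least $\rho N$ of the $Y_i$ are at most $\widehat y$, and at least $(1-\rho)N$ are at least $\widehat y$. Hence $|\widehat y|\le CN^{-1}\sum_i|Y_i|$. The normalized weights are

$$w_i:=\frac{W_i}{S(H(\mu))}=\frac{S(H(\mu)-DY_i)}{S(H(\mu))}\Big(1-\min\{1,D(Y_i-\widehat y)_+/\varepsilon\}\Big).$$

On the range of $H$, the function $S$ lies between two positive constants. At least $\rho N$ samples have $I=1$, so $\bar w\ge c$. Put $\psi_i=\nu Y_i+(Y_i-\widehat y)_+/\varepsilon$. Expanding $S$, and using $|\min\{1,x\}-x|\le x^2$ for $x\ge0$, we get

$$|w_i-1|\le CD(|Y_i|+|\widehat y|),\qquad|w_i-1+D\psi_i|\le CrD(1+Y_i^2+\widehat y^2).$$

Since $\Delta=(N\bar w)^{-1}\sum_i(w_i-\bar w)\zeta(Z_i)$, Hölder's inequality gives (a), as well as

$$\Big\|\Delta/D+N^{-1}\sum_i(\psi_i-\bar\psi)\zeta(Z_i)\Big\|_2\le Cr.$$

By compactness, it suffices to prove (b) along sequences for which $r\to0$, $N\to\infty$, and $(b,M)/D\to(b_0,M_0)\ne0$. Let $q_0,y_0,\psi_0$ correspond to the limit. Then $|Y_i-q_0(Z_i)|\le o(1)(1+|Z_i|^3)$.

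Chebyshev's inequality, applied to the fractions of the $Y_i$ below fixed levels on either side of $y_0$, shows that $\widehat y\to y_0$ in probability. All moments of $\widehat y$ are bounded, so this also holds in $L^4$. We may therefore replace $\psi_i$ by $\psi_0(q_0(Z_i))$. The law of large numbers and the continuity in Lemma 2.1 finish the proof. □

From (6) and Lemma 2.2, for every fixed $p$,

$$\|(m,U)\|_p\le C_p(\sqrt v+\alpha D),\quad E(m,U)=-\alpha(g,G)+O(\omega\alpha D),\quad E[mm^T]=v\mathbb I+O(\omega\alpha D).\tag{7}$$

None of these estimates depends on the condition number of $\Sigma$.

## 3 A LOWER BOUND ON THE SAMPLE SIZE

We first show that the spread of the sampled values decreases on average.

**Lemma 3.1.** *There are $r_1>0$ and $C_1>0$ such that $\Phi=D+C_1s$ satisfies*

$$E[\Phi_+]\le\Phi-c(\alpha D^2+vs)$$

*for all states in $\mathcal R_{r_1}$ and all large $N$.*

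*Proof.* By (5), (7), and Lemma 2.1,

$$E[s_+]=s-\alpha\operatorname{tr}(\Sigma G)-vs+O(\omega\alpha Ds),\qquad cs^2\le\operatorname{tr}(\Sigma G)\le CDs.\tag{8}$$

Let $d=\Sigma^{1/2}(\nabla F(\mu_+)-\nabla F(\mu))$. Then $|d|\le2s|m|$ and $|d-Mm|\le Cs^{3/2}|m|^2$. Also,

$$|b_+|^2\le(b+d)^T(\mathbb I+U)(b+d),\qquad0\le s_+\le s+\operatorname{tr}(\Sigma U).$$

Expanding gives

$$D_+^2-D^2\le b^TUb+2b^TMm+2s\operatorname{tr}(\Sigma U)+CDs\,(|m|^2+|U|^2)(1+|U|).$$

For small $\omega$, equation (7) and Lemma 2.1 bound the expectation of the right side by $-c\alpha D^3+C\alpha D^2s+CvDs$. Since $D_+-D\le(D_+^2-D^2)/(2D)$, Young's inequality yields

$$E[D_+]\le D-c\alpha D^2+C(\alpha s^2+vs).$$

Add $C_1$ times (8), with $C_1$ large enough to dominate the last term. Then choose $r_1$ small and $N$ large to absorb the error $O(C_1\omega\alpha D^2)$. □

We will also use the following consequence of (5) and (7):

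$$|\nabla F(\mu)^TE[\mu_+-\mu]|+E|\mu_+-\mu|^2\le C(\alpha D^2+vs).\tag{9}$$

Thus the remaining movement of the mean is controlled by $\Phi$. This produces a trap.

**Lemma 3.2.** *There is $K\ge1$ with the following property for all large $k$. Suppose that the state at time $k$ lies in $\mathcal R_{r_1}$ and $|\mu_k|^2\ge Ks_k$. Then, given $\mathscr F_k$, the probability that all later states lie in $\mathcal R_{r_1}$ and $\mu_j\to0$ is at most $1/2$.*

*Proof.* Put $F_0=F(\mu_k)$ and $\Psi(x)=\exp(-F(x)/F_0)$. Because $|\nabla F|^2\le16F$, the Hessian of $\Psi$ is bounded by $C/F_0$ on $\Re^n$. Equation (9) gives

$$E[\Psi(\mu_+)]\le\Psi(\mu)+C(\alpha D^2+vs)/F_0.$$

By Lemma 3.1, for a suitable $C$, the process $\Psi(\mu_j)+C\Phi_j/F_0$ is a nonnegative supermartingale when stopped on leaving $\mathcal R_{r_1}$. Its initial value is at most

$$e^{-1}+C\big(8K^{-1/2}+4(1+C_1)K^{-1}\big),$$

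which is less than $1/2$ for large $K$. On the event in the statement, its limit is at least $1$. Fatou's lemma proves the claim. □

Fix this $K$, and for $r_2\le r_1$ define

$$\mathcal K=\{(\mu,\Sigma)\in\mathcal R_{r_2}:|\mu|^2<Ks\}.$$

On $\mathcal K$ we have $D\le Cs$. By (8), we can fix $r_2$ so small that, on $\mathcal K$ and for large $N$,

$$E[s_+]=s-\theta\alpha s^2-vs\quad\text{for some }\theta\in[c,C].\tag{10}$$

Consider the event that $\mathscr C$ occurs and all states from time $l$ on lie in $\mathcal R_{r_1}$. By Lévy's zero-one law, its conditional probability given $\mathscr F_k$ tends to one on the event itself. Applying Lemma 3.2 for each $l$, we conclude that

$$\text{w.p.1 on }\mathscr C,\text{ the state lies in }\mathcal K\text{ for all large }k.\tag{11}$$

The next lemma bounds the probability of leaving $\mathcal K$ from below. Its proof uses the standard change of measure for large deviations lower bounds.

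**Lemma 3.3.** *There are $\Lambda>0$ and $\delta\in(0,1)$ with the following property. Let $J=\{k,\dots,l-1\}$ and $\bar v=\sum_{j\in J}v_j$. Suppose that the state at time $k$ lies in $\mathcal K$ and*

$$\bar v\le\delta,\qquad s_k\sum_{j\in J}\alpha_j\le\delta,\qquad\max_{j\in J}\kappa_j/N_j\le\delta\bar v.$$

*Then, given $\mathscr F_k$, the state leaves $\mathcal K$ by time $l$ with probability at least $\frac14\exp(-\Lambda^2/\bar v)$.*

*Proof.* Take $\Lambda=\sqrt{2n}\,(1+3\sqrt K)$ and $\delta\le1/\Lambda$. Let $\mathbf e$ be a unit eigenvector for the largest eigenvalue of $\Sigma_k$. Let $T$ be the first time $j\ge k$ at which the state is outside $\mathcal K$, or $|\Sigma_j-\Sigma_k|\ge s_k/(2n)$, or $j=l$. For $k\le j<T$,

$$s_j\le2s_k,\qquad D_j\le Cs_k,\qquad|\Sigma_j^{1/2}\mathbf e|^2\ge s_k/(2n).$$

Put $\pi_j=v_j/\bar v$, so that $\sum_J\pi_j=1$ and $\pi_j/\kappa_j\le\delta$. Define a measure $\tilde P$ by drawing the vectors $Z_i$ of each iteration $j\in[k,T)$ from $\mathcal N(\mathbf a_j,\mathbb I)$, where

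$$\mathbf a_j=\frac{\Lambda\pi_j}{\kappa_j}\,\frac{\Sigma_j^{1/2}\mathbf e}{|\Sigma_j^{1/2}\mathbf e|}.$$

By the chain rule, the Kullback-Leibler divergence satisfies

$$\mathscr D(\tilde P,P)=\tilde E\sum_{k\le j<T}\frac{N_j|\mathbf a_j|^2}{2}\le\frac{\Lambda^2}{2\bar v}.\tag{12}$$

Note that $|\mathbf a_j|\le1$ and $\kappa_j|\mathbf a_j|^2\le\Lambda^2\delta\pi_j$. By Lemma 2.2(a), under $\tilde P$ the pair $(m,U)$ at iteration $j<T$ is the sum of three terms:

- the shift $\kappa_j(\mathbf a_j,\mathbf a_j\mathbf a_j^T)$;
- a martingale difference of conditional $L^2$ norm at most $C\sqrt{v_j}$;
- a term of conditional $L^2$ norm at most $C\alpha_js_k$.

Summing (5), and using orthogonality for the martingale terms, we obtain

$$\tilde E|\Sigma_T-\Sigma_k|\le Cs_k(\sqrt\delta+\Lambda^2\delta)$$

and

$$\mathbf e^T(\mu_T-\mu_k)=\Lambda\sum_{k\le j<T}\pi_j|\Sigma_j^{1/2}\mathbf e|+R,\qquad\tilde E|R|\le C\sqrt{\delta s_k}.$$

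Here $C$ does not depend on $\delta$. Choose $\delta$ so small that, with $\tilde P$-probability at least $1/2$, both $|\Sigma_T-\Sigma_k|<s_k/(2n)$ and $|R|\le\sqrt{s_k}$.

On this event, either the state at $T$ is outside $\mathcal K$, or $T=l$. In the second case,

$$|\mu_l|\ge\Lambda\sqrt{s_k/(2n)}-\sqrt{s_k}-\sqrt{Ks_k}=2\sqrt{Ks_k}\ge\sqrt{Ks_l},$$

so the state is again outside $\mathcal K$. The exit event $\mathscr E$ therefore has $\tilde P(\mathscr E)\ge1/2$. The lemma follows from (12) and the entropy inequality $\tilde P(\mathscr E)\ln(1/P(\mathscr E))\le\mathscr D(\tilde P,P)+\ln2$. □

**Theorem 1.** *Assume C1–C3. There is a constant $\bar a>0$, independent of the schedules and the initial state, such that*

$$\sum_i\exp(-\bar a/\sigma_i^2)=\infty\quad\Longrightarrow\quad P(\mathscr C)=0.$$

*Proof.* Suppose that $P(\mathscr C)>0$. By (11), Lévy's zero-one law, and the Markov property, there are a large time $k_0$ and a state in $\mathcal K$ from which the run stays in $\mathcal K$ forever with probability at least $3/4$. Start the run there, and let $T$ be its exit time from $\mathcal K$.

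Put $\bar s_k=E[s_k;T>k]$. Equation (10) and Jensen's inequality give $\bar s_{k+1}\le\bar s_k-c\alpha_k\bar s_k^2$. Hence $1/\bar s_{k+1}\ge1/\bar s_k+c\alpha_k$, and so $\bar s_k\le2/(ct_k)$ for large $k$. With $C_2=8/c$, Markov's inequality shows that

$$P(T>k,\ s_k\le C_2/t_k)\ge\tfrac12\quad\text{for all large }k.\tag{13}$$

Let $L=\lceil4C_2/\delta\rceil+1$ and $\bar a=\Lambda^2L$. The gains in $\mathcal B_i$ sum to at most $2^i+1$. For large $i$, we can thus split $\mathcal B_i$ into at most $L$ intervals, each with total gain at most $\delta2^i/C_2$. On one of them the $v_j$ sum to at least $\sigma_i^2/L$. Since $v_j\to0$, we can shorten it, if necessary, to an interval $J_i$ with

$$\min\{\sigma_i^2/L,\ \delta/2\}\le\bar v\le\delta.$$

Consider a large $i$ with $\sigma_i^2\ge\bar a/(2\ln i)$. Then $\bar v\ge c/\ln i$, so (4) gives the third hypothesis of Lemma 3.3. The second holds on the event in (13), taken at $k=\min J_i$. Therefore

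$$P(T-1\in J_i)\ge\tfrac18\exp(-2\Lambda^2/\delta)\exp(-\bar a/\sigma_i^2).$$

These events are disjoint, so $\exp(-\bar a/\sigma_i^2)$ is summable over such $i$. For every other large $i$, the term is at most $i^{-2}$. Hence the series converges. □

## 4 A MATCHING SUFFICIENT CONDITION

We now rescale the state and the gain:

$$\xi_k=(u_k,V_k)=(\sqrt{t_k}\,\mu_k,\ t_k\Sigma_k),\qquad h_k=\alpha_k/t_k.$$

The rescaled iteration has the mean field

$$\mathcal L(u,V)=\big(u/2-V^{1/2}g,\ \ V-V^{1/2}GV^{1/2}\big),$$

where $g$ and $G$ are evaluated at $(V^{1/2}u,V)$. Let $\chi^2_{n,\rho}$ be the $\rho$-quantile of the $\chi^2_n$ distribution, and set

$$c_*=\Big(\nu+\varepsilon^{-1}P\big(\chi^2_{n+2}>\chi^2_{n,\rho}\big)\Big)^{-1},\qquad\xi^*=(0,c_*\mathbb I).$$

**Lemma 4.1.** *The field $\mathcal L$ is smooth for $V\succ0$, and $\mathcal L(\xi^*)=0$. There is $r_3\in(0,c_*/2)$ such that*

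$$\langle\xi-\xi^*,\mathcal L(\xi)\rangle\le-\tfrac14|\xi-\xi^*|^2\quad\text{whenever }|\xi-\xi^*|\le2r_3.$$

*Proof.* Let $X\sim\mathcal N(u,V)$ and $\ell(x)=\nu|x|^2/2+(|x|^2/2-y)_+/\varepsilon$, where $y$ is the $\rho$-quantile of $|X|^2/2$. Differentiating the normal density with $y$ held fixed gives

$$V^{1/2}g=V\nabla_uE[\ell(X)],\qquad V^{1/2}GV^{1/2}=V\,\nabla_u^2E[\ell(X)]\,V.\tag{14}$$

Both $E[\ell(X)]$ and $P(|X|^2/2\le y)$ are smooth in $(u,V,y)$ for $y>0$, and the latter has a positive $y$-derivative. So the quantile and $\mathcal L$ are smooth. The quantile and the second component of $\mathcal L$ are even in $u$, while the first component is odd.

For $u=0$ and $V=\operatorname{diag}(d_1,\dots,d_n)$, put $Q=\frac12\sum_id_iZ_i^2$, where here $Z_i$ are the coordinates of $Z$. Define

$$\mathcal J(d)=\min_y\big\{\nu E[Q]+\varepsilon^{-1}\big((1-\rho)y+E(Q-y)_+\big)\big\}.$$

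This uses the representation of conditional value-at-risk of Rockafellar and Uryasev (2000). The minimand is jointly convex in $(d,y)$, so $\mathcal J$ is convex. The minimum is attained at the $\rho$-quantile of $Q$, so $\mathcal J$ is smooth and $2\partial_i\mathcal J=E[\psi'(Q)Z_i^2]$.

Symmetry and integration by parts give $G=\operatorname{diag}(2d_i\partial_i\mathcal J)$. The second component of $\mathcal L$ is therefore

$$\operatorname{diag}\big(d_i-2d_i^2\,\partial_i\mathcal J(d)\big).$$

When all the $d_i$ are equal,

$$2\partial_i\mathcal J=\nu+\frac{E\big[|Z|^2;\ |Z|^2>\chi^2_{n,\rho}\big]}{n\varepsilon}=\frac1{c_*}.$$

Hence $\mathcal L(\xi^*)=0$.

By parity, the Jacobian at $\xi^*$ is block diagonal. Equation (14) and $\mathcal L(\xi^*)=0$ give $V\nabla_u^2E[\ell(X)]=\mathbb I$ there, so the $u$-block is $-\frac12\mathbb I$. On diagonal perturbations, the $V$-block is $-\mathbb I-2c_*^2\nabla^2\mathcal J\preceq-\mathbb I$. Since $\mathcal L$ commutes with rotations, the same bound on the quadratic form holds for every symmetric perturbation. Taylor's theorem completes the proof. □

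**Lemma 4.2.** *Let $\xi=(u,V)$ with $V\succ0$. For any initial state and any neighborhood of $\xi$, the iterate $\xi_k$ lies in that neighborhood with positive probability for all large $k$.*

*Proof.* For each $j<k$, choose $N_j$ points $y_i$ with empirical mean $u$ and empirical covariance $V$. To do so, divide the points as evenly as possible among $n+1$ affinely independent sites and apply an affine map. Each site has mass at least $1/(2n+2)$, so $|y_i-u|^2\le(2n+2)\operatorname{tr}V$.

With positive probability, every sample drawn before time $k$ satisfies $|\sqrt{t_k}X_i-y_i|<1/k$. All weights are then $S(H(0))(1+O(1/t_k))$. In the coordinates $\sqrt{t_k}\,x$, equation (3) reads

$$\eta_{j+1}=(1-\kappa_j)\eta_j+\kappa_j\big[(u,V+uu^T)+o(1)\big],$$

where the error tends to zero as $k\to\infty$, uniformly in $j<k$. The initial moment vector is $O(t_k)$ in these coordinates, and it is multiplied by $\prod_{j<k}(1-\kappa_j)\le e^{1-t_k}$. Hence $\xi_k=\xi+o(1)$ on this event. □

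One consequence is that the sufficient condition below cannot give probability one.

**Proposition 4.3.** *Assume C1–C3. With positive probability, $\Sigma_k\to0$ and $H(\mu_k)$ converges to a value strictly smaller than $H(x^*)$. In particular, $P(\mathscr C)<1$.*

*Proof.* By (9) and Lemma 3.1, for a suitable $C$, the process $\Xi=F(\mu)+C\Phi$ is a nonnegative supermartingale until it leaves $\mathcal R_{r_1}$. Outside that set, $\Xi\ge cr_1^2$.

Apply Lemma 4.2 with $|u|^2>K\operatorname{tr}V$. At a large time $k$, with positive probability, the state is in $\mathcal R_{r_1}$ and satisfies $|\mu_k|^2\ge Ks_k$ and $\Xi_k\le cr_1^2/4$. From such a state, the run leaves $\mathcal R_{r_1}$ with probability at most $1/4$. By Lemma 3.2, with probability at least $1/4$ it stays in $\mathcal R_{r_1}$ and $\mu_j\not\to0$.

On that event, $\Phi_j$ and $\Xi_j$ converge and $\sum_j\alpha_jD_j^2<\infty$, w.p.1. Since $\sum_j\alpha_j=\infty$ and $\Phi\le(1+C_1)D$, we get $\Phi_j\to0$. Thus $\Sigma_j\to0$, and $F(\mu_j)$ has a limit, which must be positive. □

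**Theorem 2.** *Assume C1–C3. There is a constant $\underline a>0$, independent of the schedules and the initial state, such that*

$$\sum_i\exp(-\underline a/\sigma_i^2)<\infty\quad\Longrightarrow\quad P(\mathscr C)>0.$$

*If (2) converges for every $a>0$, then, with positive probability,*

$$\sqrt{t_k}\,(\mu_k-x^*)\to0\quad\text{and}\quad t_k\Sigma_k\to c_*A^{-1}.$$

*Proof.* Let $k_i=\min\mathcal B_i$. By Lemma 4.2, it suffices to start at time $k_{i_0}$, with $i_0$ large, from a state with $|\xi-\xi^*|\le r_3/2$. Let $T$ be the first later time at which $|\xi_k-\xi^*|>r_3$. By (5),

$$u_{k+1}=\sqrt{1+h_k}\,(u_k+V_k^{1/2}m),\qquad V_{k+1}=(1+h_k)V_k^{1/2}(\mathbb I+U-mm^T)V_k^{1/2}.$$

For $k<T$, we have $D_k\le C/t_k$ and $t_k(b,M)=(V_k^{1/2}u_k,V_k)+O(t_k^{-1/2})$. Write

$$\xi_{k+1}=\xi_k+h_k\mathcal L(\xi_k)+R_k^{(1)}+R_k^{(2)}+R_k^{(3)},$$

where

$$R_k^{(1)}=\kappa_k\big(V_k^{1/2}\bar Z,\ V_k^{1/2}(\overline{ZZ^T}-\mathbb I)V_k^{1/2}\big),\qquad R_k^{(2)}=\big(0,\ -\kappa_k^2V_k^{1/2}\bar Z\bar Z^TV_k^{1/2}\big).$$

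The remainder $R_k^{(3)}$ consists of the error in replacing $\alpha_k\Delta$ by $-h_k(g,G)(V_k^{1/2}u_k,V_k)$, together with products of a factor of order $h_k$ and a factor of order $\sqrt{v_k}+h_k$. Lemmas 2.1 and 2.2 give $\|R_k^{(3)}\|_2=o(h_k)$, uniformly over these states.

Set all three terms to zero for $k\ge T$. Let $\mathcal E_i$ be the largest norm of a partial sum of $R_k^{(1)}+R_k^{(2)}+R_k^{(3)}$ over an initial segment of $\mathcal B_i$. We claim that, for each $x\in(0,1]$ and all large $i$,

$$P(\mathcal E_i>x)\le C\exp(-cx^2/\sigma_i^2)+Ci^{-2}.\tag{15}$$

We bound the three contributions separately.

First, each coordinate of $R_k^{(1)}$ is conditionally $\kappa_k$ times an average of $N_k$ independent centered variables with uniformly exponential tails. Its conditional moment generating function at $z$ is thus at most $\exp(Cz^2v_k)$ for $|z|\le cN_k/\kappa_k$. By the exponential maximal inequality, the partial sums exceed $x/3$ with probability at most

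$$C\exp\Big(-c\min\Big\{x^2/\sigma_i^2,\ x\min_{k\in\mathcal B_i}N_k/\kappa_k\Big\}\Big).$$

By (4), this has the form (15).

Second, $|R_k^{(2)}|\le Cv_k\chi_k$, where the $\chi_k=N_k|\bar Z|^2$ are independent $\chi_n^2$ variables. Moreover,

$$E\exp\Big(\sum_{k\in\mathcal B_i}\frac{v_k\chi_k}{4\sigma_i^2}\Big)=\prod_{k\in\mathcal B_i}\Big(1-\frac{v_k}{2\sigma_i^2}\Big)^{-n/2}\le e^{n/2}.$$

This gives a tail bound $C\exp(-cx/\sigma_i^2)$.

Third, $\sum_{\mathcal B_i}h_k\to\ln2$ and $\sum_{\mathcal B_i}h_k^2\le2^{1-i}$. The conditional means of the $R_k^{(3)}$ therefore contribute $o(1)$. Kolmogorov's inequality bounds the tail of the centered part by $Cx^{-2}2^{-i}$. This proves (15).

Now suppose that $\mathcal E_i\le x\le r_3$. Let $\tilde\xi_k$ be $\xi_k$ minus the partial sum of the three terms from $k_i$ to $k-1$. For $k\in\mathcal B_i$ with $k<T$, we have $|\tilde\xi_k-\xi^*|\le2r_3$ and $\tilde\xi_{k+1}=\tilde\xi_k+h_k\mathcal L(\xi_k)$. Lemma 4.1 and the Lipschitz continuity of $\mathcal L$ give, for small $h_k$,

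$$|\tilde\xi_{k+1}-\xi^*|\le(1-h_k/8)|\tilde\xi_k-\xi^*|+Ch_kx.$$

Consequently, for $k_i\le k\le\min\{T,k_{i+1}\}$,

$$|\xi_k-\xi^*|\le\exp\Big(-\frac18\sum_{k_i\le j<k}h_j\Big)|\xi_{k_i}-\xi^*|+C_3x.\tag{16}$$

Choose $x_0\le\min\{1,r_3\}$ with $C_3x_0\le(1-e^{-1/16})r_3/2$, and put $\underline a=cx_0^2$, with $c$ as in (15). If $i_0$ is large, then $\mathcal E_i\le x_0$ for all $i\ge i_0$ with probability at least $1/2$. Since $\sum_{\mathcal B_i}h_j\ge1/2$, induction using (16) gives $|\xi_{k_i}-\xi^*|\le r_3/2$ for all $i\ge i_0$, and $T=\infty$. As $t_k\to\infty$, this implies $\mathscr C$.

If (2) converges for every $a>0$, then (15) and the Borel-Cantelli lemma give $\mathcal E_i\to0$ w.p.1. On $\{T=\infty\}$, equation (16) then yields $\xi_k\to\xi^*$. Undoing the affine normalization gives the stated limits. □

Theorems 1 and 2 differ only by a constant factor in the sample size. If a schedule has $P(\mathscr C)>0$, then multiplying every $N_k$ by $\lceil\bar a/\underline a\rceil$ produces a schedule that satisfies the hypothesis of Theorem 2.

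## 5 RATE OF CONVERGENCE

Theorem 2 exhibits runs whose covariance decays like $1/t_k$. We now show that almost every successful run has this exponent.

**Theorem 3.** *Assume C1–C3 and $P(\mathscr C)>0$. Then $\sum_{j<k}v_j=o(\ln t_k)$, and w.p.1 on $\mathscr C$,*

$$\big|\ln(t_k\operatorname{tr}\Sigma_k)\big|=O\Big(1+\sum_{j<k}v_j\Big).$$

*In particular, $\operatorname{tr}\Sigma_k=t_k^{-1+o(1)}$. If $\sum_kv_k<\infty$, then $t_k\operatorname{tr}\Sigma_k$ is bounded away from zero and infinity. The implied constants may be random.*

*Proof.* Theorem 1 gives $\sigma_i^2\to0$, which proves the first assertion.

By (11), it suffices to work on the event that $\mathscr C$ occurs and the state stays in $\mathcal K$ from a fixed large time $l$ on. All processes below are stopped on leaving $\mathcal K$. Lemma 3.1 gives $\sum_k\alpha_ks_k^2<\infty$ w.p.1 on this event.

Put $x_k=s_{k+1}/s_k-1$ and $Q_k=1+\sum_{j<k}v_j$. Since $|x_k|\le|U|+|m|^2$, equations (7) and (10) give

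$$E[x_k|\mathscr F_k]=-\theta_k\alpha_ks_k-v_k,\qquad E[x_k^2+x_k^4|\mathscr F_k]\le C(v_k+\alpha_k^2s_k^2),$$

with $\theta_k\in[c,C]$. By the martingale strong law, a square integrable martingale is w.p.1 of order at most one plus its predictable quadratic variation. Applying this to the centered sums of $x_j$ and $x_j^2$, we obtain

$$\sum_{l\le j<k}x_j=-\Pi_k+O(Q_k),\qquad\sum_{l\le j<k}x_j^2=O(Q_k),\qquad\text{where }\Pi_k=\sum_{l\le j<k}\theta_j\alpha_js_j.$$

The inequality $x_k<-1/2$ requires $\kappa_k|\bar\zeta|\ge c$ or $\alpha_k|\Delta|\ge c$. By Bernstein's inequality and Lemma 2.2(a), its conditional probability is at most

$$C\exp(-cN_k/\kappa_k)+C\alpha_k^2s_k^2.$$

For $k\in\mathcal B_i$ with $i$ large, (4) bounds the first term by

$$C(\kappa_k/N_k)^2\exp(-cN_k/(2\kappa_k))\le Cv_ki^{-2}.$$

These probabilities are summable. By the conditional Borel-Cantelli lemma, $x_k\ge-1/2$ eventually.

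For $x\ge-1/2$ we have $|\ln(1+x)-x|\le x^2$. Hence $\ln s_k=-\Pi_k+O(Q_k)$. Since $\Pi_{k+1}-\Pi_k\to0$,

$$e^{\Pi_{k+1}}-e^{\Pi_k}\asymp\alpha_ks_ke^{\Pi_k}=\alpha_ke^{O(Q_k)}.$$

Summing, and using that $Q_k$ is non-decreasing, gives $e^{\Pi_k}=t_ke^{O(Q_k)}$. Therefore $s_k=t_k^{-1}e^{O(Q_k)}$. □

## 6 EXAMPLES OF SCHEDULES

**Corollary 6.1.** *Assume C1–C3, and let $\alpha_k\sim a_0k^{-\alpha}$ with $a_0>0$ and $0\le\alpha<1$. Put*

$$\varrho_k=\frac{(1-\alpha)N_k}{\kappa_k^2\,k\ln\ln k}.$$

*If $\limsup_k\varrho_k<(\ln2)/\bar a$, then $P(\mathscr C)=0$. If $\liminf_k\varrho_k>(\ln2)/\underline a$, then $0<P(\mathscr C)<1$.*

*Proof.* We have $t_k\sim a_0k^{1-\alpha}/(1-\alpha)$. Across $\mathcal B_i$, the value of $\ln k$ increases by $(\ln2)/(1-\alpha)+o(1)$, and $\ln\ln k\sim\ln i$. If $\varrho_k$ were a constant $\varrho$, we would have

$$\sigma_i^2\sim\frac{\ln2}{\varrho\ln i},\qquad\exp(-a/\sigma_i^2)=i^{-a\varrho/\ln2+o(1)}.$$

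Compare with this case and apply Theorems 1 and 2 and Proposition 4.3. □

The following examples assume C1–C3. Examples (1)–(3) use the gains of Corollary 6.1.

**(1) The algorithm analyzed by Hu and Hu ($\lambda_k\equiv1$).** Here $\kappa_k=1$, and the critical sample size has order $k\ln\ln k$. If $N_k\asymp k^\beta$ with $\beta>0$, then $P(\mathscr C)>0$ if and only if $\beta>1$. For convergence to a maximizer, the exponent in their Assumption A2 therefore cannot be lowered.

**(2) The update in their experiments ($\lambda_k\equiv0$).** Here $\kappa_k=\alpha_k$. If $N_k\asymp k^\beta$ with $\beta>0$, then $P(\mathscr C)>0$ if and only if $\beta>1-2\alpha$. For $\alpha<1/2$, the critical size has order $k^{1-2\alpha}\ln\ln k$.

**(3) The normalization in their Theorem 2.** That theorem concerns $k^{\tau/2}(\eta_k-\eta^*)$, with $\tau\in(1-\alpha,\alpha)$ and $\beta\ge\alpha+\tau$. Such sample sizes satisfy $\sum_kv_k<\infty$. For $\eta^*=\Gamma(x^*)$, Theorem 3 gives

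$$\liminf_k k^{1-\alpha}|\eta_k-\eta^*|>0\quad\text{w.p.1 on }\mathscr C.$$

The normalized error thus diverges on $\mathscr C$ whenever $\tau>2(1-\alpha)$, which their range of $\tau$ permits when $\alpha>2/3$. Their theorem assumes a stable equilibrium of the mean ODE with a negative definite Jacobian. Our bound shows that its conclusion does not extend to convergence of normal distributions to a maximizer.

**(4) Total cost for $\lambda_k\equiv1$.** Let $\mathcal T_k=\sum_{j<k}N_j$, and allow any schedule with $P(\mathscr C)>0$. By the Cauchy-Schwarz inequality,

$$(t_k-1)^2\le k^2\le\mathcal T_k\sum_{j<k}v_j.$$

Theorem 3 then gives $\operatorname{tr}\Sigma_k\ge\mathcal T_k^{-1/2-o(1)}$ w.p.1 on $\mathscr C$. A constant gain attains this exponent with positive probability when $N_k$ is a sufficiently large multiple of $k\ln\ln k$.

## 7 CONCLUSIONS

Under C1–C3, the series (2) determines, up to a constant factor in the sample size, whether the Gaussian CE method with a soft threshold can converge to a nondegenerate maximizer. For the algorithm of Hu and Hu with gains of order $k^{-\alpha}$, $0\le\alpha<1$, the requirement $k^\beta$, $\beta>1$, can be lowered to order $k\ln\ln k$ and no further. Larger samples neither make success certain nor improve the exponent of $t_k$ in the decay of the covariance.

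We have not determined the exact critical constant or its dependence on the dimension. The proofs use a fixed $\varepsilon>0$ and do not cover hard thresholds. They suggest studying ramps whose width shrinks with the spread of the sampled values.
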